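# The Price of Time Consistency in Percentile Optimization for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markov decision process with known transitions and Gaussian reward uncertainty, Delage and Mannor obtain a percentile-optimal policy for a given initial distribution from one cone program. We determine how far this result can be strengthened toward Bellman's principle of optimality. Call a policy κ-consistent if, after every history, its remaining percentile cost is at most κ times the optimum from the current state. We construct an $n$-state machine replacement problem with independent Gaussian costs in which no policy, even a randomized and history-dependent one, is $\frac14\sqrt{n/\ln n}$-consistent. We then prove matching upper bounds for unobserved Gaussian costs with nonnegative means and covariances. The factor $24\sqrt{n/\ln n}$ is attainable in every such discounted model, and $(\frac14+o(1))\sqrt{n/\ln n}$ in every acyclic one. For horizon $2\le H\le\ln n$, the worst-case factor is $\Theta((n/H)^{(H-1)/2H})$. The main lower bound carries over to Dirichlet transition uncertainty with large counts. Solving the cone program afresh at each step can lose a factor exponential in $n$.

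*Subject classifications:* Dynamic programming: Markov, finite state. Programming: stochastic. Decision analysis: risk.

## 1. Introduction

An optimal policy for a Markov decision process (MDP) with known parameters never needs revising. Whatever state is reached, the rest of the policy is optimal from there. This property can fail when the parameters are uncertain and policies are ranked by the percentile criterion of Delage and Mannor (2010).

Take a firm that operates many identical machines, with an uncertain replacement cost at each stage of wear. A planner who looks ahead wants to spread replacements over many stages, so that estimation errors average out. The manager of the machines that have reached one particular stage sees no such averaging, and may prefer to postpone. If every manager postpones, too many machines reach the last stage, and the firm is exposed to a single uncertain cost. Is there a policy that is acceptable, up to a modest factor, to the planner and to all the managers?

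It is known that exact agreement cannot be expected. Wiesemann et al. (2013) and Grand-Clément et al. (2024) tie dynamic programming in robust MDPs to rectangular uncertainty sets. The latter also give a model in which no stationary policy is optimal from each of two initial states. A recent preprint (arXiv:2612.31397) shows, under regularity assumptions, that pure pessimism and pure optimism are the only attitudes to parameter risk that guarantee uniformly optimal stationary policies. Xin and Goldberg (2021) study when a robust inventory policy remains optimal after re-optimization. These results concern exact optimality, and leave room for a policy that is always within a constant factor.

The closest quantitative work is that of Iancu et al. (2015), who study the multiplicative gap between static and nested risk measures on a scenario tree. A gap between two objectives does not, however, rule out a good policy. Behzadian et al. (2021) and Lobo et al. (2023) approximate the percentile criterion by particular Bellman equations. We know of no earlier bound that grows with the size of the model and applies to all policies for this criterion.

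In this paper we show that the smallest factor that can be guaranteed after every history has order $\sqrt{n/\ln n}$, for Gaussian costs with nonnegative means and covariances. For acyclic models we also find the leading constant, which is $1/4$. A rectangular robust MDP achieves the factor $\sqrt n$. Thus the robust approach, whose conservatism motivated the percentile criterion, is within $4\sqrt{\ln n}$ of the best worst-case guarantee once consistency is required.

Two ideas behind our example have precedents. The conflict between individual and aggregate demands appears in lower bounds for oblivious routing (Hajiaghayi et al. 2007). Exponential losses from repeated postponement appear in the work of Kleinberg and Oren (2014) on present-biased agents, which follows Strotz (1955). In our setting discounting is geometric, and the conflict comes from diversification alone.

Section 2 defines the problem. Section 3 gives the lower bound and its consequences. Section 4 constructs policies that match it. They follow the solutions of the cone program and abandon them at suitably randomized times.

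## 2. Background

### 2.1. The percentile problem

Consider an MDP with $n$ states, a finite set of actions at each state, and discount factor $\alpha\in(0,1)$. Transition probabilities are known. They may sum to less than one, in which case the process ends with the remaining probability. The model is *acyclic* if no trajectory can repeat a state. It has *horizon* $H$ if no trajectory contains more than $H$ decisions.

We work with costs, that is, negated rewards. The cost vector $\tilde c\sim\mathcal N(\mu,\Sigma)$ is indexed by state-action pairs and is drawn once. A policy may randomize and may depend on all past states and actions. As in Delage and Mannor's cone program, it does not observe $\tilde c$.

Let $\rho(\pi,s)$ be the *occupancy* of policy $\pi$ from state $s$, the vector of expected discounted numbers of uses of each pair. Given $\tilde c$, the expected cost is $\tilde c^\top\rho(\pi,s)$. Fix $\epsilon\in(0,1/2)$ and put $z=\Phi^{-1}(1-\epsilon)>0$. The $(1-\epsilon)$-percentile of $\tilde c^\top\rho$ is
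$$C(\rho)=\mu^\top\rho+z\sqrt{\rho^\top\Sigma\rho}.$$
Define
$$v(s)=\min_\pi C(\rho(\pi,s)).$$
From a fixed initial state, stationary randomized policies produce all possible occupancies (Puterman 1994). The minimum is therefore attained by a stationary policy $\pi_s$, which the cone program in Theorem 1 of Delage and Mannor (2010) computes. We call $\pi_s$ the *plan* of state $s$.

### 2.2. Time consistency

We call a model *nonnegative* if all entries of $\mu$ and $\Sigma$ are nonnegative. This includes independent costs with nonnegative means.

**DEFINITION 1.** A policy $\pi$ is *κ-consistent from $s$* if, for every history $h$ of positive probability from $s$, including the initial one, the continuation $\pi|h$ satisfies
$$C(\rho(\pi|h,y))\le\kappa\,v(y),$$
where $y$ is the last state of $h$. The *price of time consistency* of a model is the infimum of those $\kappa$ for which every state has a κ-consistent policy.

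A stationary policy that is within a factor $\kappa$ of optimal from every state is κ-consistent. Lower bounds on the price therefore apply to such policies too.

The sign condition on $\mu$ can be arranged by a change of baseline. Let $V$ be the optimal value function for the mean costs, and replace $\mu(s,a)$ by
$$\mu(s,a)+\alpha\sum_yP(s,a,y)V(y)-V(s)\ge0.$$
This subtracts $V(s)$ from the cost of every policy started at $s$. For arbitrary means, our upper bounds thus apply to the percentile cost in excess of the nominal optimum.

The condition on $\Sigma$ cannot be dropped. Let a first state have cost $\alpha\xi$, with $\xi\sim\mathcal N(0,1)$, and lead to a final state offering the costs $0$ and $-\xi$. Both states have $v=0$, but they require different actions at the final state. No finite $\kappa$ is then possible.

### 2.3. The robust benchmark

In a nonnegative model, $C$ is monotone, subadditive and positively homogeneous on nonnegative vectors. We need one more property, known in Banach lattice theory as 2-concavity (Lindenstrauss and Tzafriri 1979).

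**LEMMA 1.** *In a nonnegative model, let $f_1,\dots,f_k\ge0$, and define $F=(\sum_if_i^2)^{1/2}$ coordinatewise. Then*
$$\sum_iC(f_i)^2\le C(F)^2\le C\Big(\sum_if_i\Big)^2.$$

*Proof of Lemma 1.* For a matrix $B$ with nonnegative entries, the Cauchy–Schwarz inequality gives $\sum_if_i^\top Bf_i\le F^\top BF$. Apply this to $B=\mu\mu^\top$ and to $B=\Sigma$, and use the triangle inequality in $\mathbb R^k$. This proves the first inequality. The second follows from $F\le\sum_if_i$. □

**PROPOSITION 1.** *Every nonnegative model has a stationary policy that is $\sqrt n$-consistent from every state.*

*Proof of Proposition 1.* Let $\rho^y$ be the part of $\rho$ on the actions of state $y$, and put $\bar C(\rho)=\sum_yC(\rho^y)$. Subadditivity and Lemma 1 give $C\le\bar C\le\sqrt n\,C$.

For stationary policies, $\bar C$ is an ordinary discounted cost whose one-step cost is a continuous function of the action distribution. It is the robust objective with a separate ellipsoid at each state. One stationary policy therefore minimizes it from all states. Comparing this policy with $\pi_s$ at each $s$ proves the claim. □

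## 3. Limits on consistent decision making

### 3.1. A machine replacement problem

Fix $\kappa>0$ and set
$$g=1+\frac1{16\kappa^2},\qquad b=1+\frac1{8\alpha\kappa^2},\qquad u_i=\alpha\Big(\frac{\sqrt g}{b}\Big)^{i-2}\quad(i\ge2).$$
The model $\mathcal M(n,\kappa)$ has states $1,\dots,n$, which measure remaining life. There are two actions.

- *Replace* is available at every state $i$. It ends the process at a cost distributed as $\mathcal N(0,\sigma_i^2)$, where $\sigma_1=1$ and $\sigma_i=2\kappa u_i$ for $i\ge2$. These costs are independent.
- *Keep* is available at $i\ge2$. It costs nothing and moves to a state $y<i$ with probability
$$p_{i1}=b^{2-i},\qquad p_{iy}=(b-1)b^{y-i}\quad(2\le y<i).$$

The probabilities sum to one. They describe wear by a truncated geometric number of stages. The parameters satisfy
$$4\alpha^2\kappa^2(b-1)^2=\frac\alpha2(b-1)=g-1.\tag{1}$$

**LEMMA 2.** *The following hold in $\mathcal M(n,\kappa)$ for $n\ge2$.*

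*(a) A policy whose percentile cost from $i\ge2$ is at most $\kappa v(i)$ replaces immediately with probability at most $1/2$.*

*(b) Suppose that $\pi$, started at $n$, replaces with probability at most $1/2$ after every positive-probability history ending in a state $i\ge2$. Then*
$$C(\rho(\pi,n))\ge\tfrac12\,g^{(n-2)/2}\,v(n).$$

*Proof of Lemma 2.* From $i\ge2$, consider keeping once and then replacing. By (1), the expected cost of this policy has variance
$$\alpha^2\sum_{y<i}p_{iy}^2\sigma_y^2=\alpha^2b^{2(2-i)}\Big(1+(g-1)\sum_{y=2}^{i-1}g^{y-2}\Big)=u_i^2.$$
Hence $v(i)\le zu_i$. A policy that replaces immediately with probability $\theta$ has percentile cost at least $z\theta\sigma_i=2\theta\kappa zu_i$. This proves (a).

For (b), put $w_1=1$ and $w_i=\frac\alpha2(g/b)^{i-2}$ for $i\ge2$. We claim that every continuation of $\pi$ from state $i$ gives the pair (1, replace) an occupancy of at least $w_i$. This is clear for $i=1$. For $i\ge2$, induction and (1) bound the occupancy below by
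$$\frac\alpha2\sum_{y<i}p_{iy}w_y=\frac\alpha2\,b^{2-i}\Big(1+(g-1)\sum_{y=2}^{i-1}g^{y-2}\Big)=w_i.$$
Thus $C(\rho(\pi,n))\ge zw_n$. Finally, $w_n/u_n=\frac12g^{(n-2)/2}$. □

**THEOREM 1.** *Let $n\ge3$ and $\kappa_n=\frac14\sqrt{n/\ln n}$. For every $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$, no policy in $\mathcal M(n,\kappa_n)$ is $\kappa_n$-consistent from state $n$.*

*Proof of Theorem 1.* By Lemma 2, and since $v(n)>0$, such a policy would force
$$g^{n-2}\le4\kappa_n^2=\frac n{4\ln n}<\frac n4.$$
Here $g=1+(\ln n)/n$. Using $\ln(1+x)\ge x-x^2/2$, we obtain
$$(n-2)\ln g\ge\ln n-\frac{2\ln n}n-\frac{\ln^2n}{2n}\ge\ln n-\frac2e-\frac2{e^2}>\ln\frac n3,$$
a contradiction. □

Several changes to the formulation leave this bound intact.

First, no uncertain cost is incurred before the last decision. Observing costs, updating the prior, or including past costs in the evaluation therefore makes no difference.

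Second, the means are zero, so all cost ratios are independent of $\epsilon$. The theorem holds even if a different risk level in $(0,1/2)$ is used after each history. For quantiles of the realized return in a known MDP, by contrast, adjusting the risk level restores dynamic programming (Li et al. 2022).

Third, costs can be made to depend on the state alone. Route each replacement through its own extra state, which doubles the number of states.

### 3.2. Re-optimization and Dirichlet uncertainty

A natural response to inconsistency is to solve the cone program again at each step. This can be far worse than using the robust policy of Proposition 1.

**COROLLARY 1.** *In $\mathcal M(n,1)$, the policy that takes the first step of $\pi_i$ at each state $i$ has percentile cost at least $\frac12(17/16)^{(n-2)/2}v(n)$ from state $n$.*

*Proof of Corollary 1.* Lemma 2(a) applies to each $\pi_i$ with $i\ge2$. Now apply Lemma 2(b). □

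The example also covers Delage and Mannor's second model of uncertainty. Keep the known transitions of $\mathcal M(n,\kappa_n)$ and add two final states with known costs $+1$ and $-1$. Replacement at $i$ now costs nothing and leads to these states with probabilities $\tilde B_i$ and $1-\tilde B_i$. The rows $(\tilde B_i,1-\tilde B_i)$ are independent Dirichlet$(\beta_i,\beta_i)$ vectors, with $2\beta_i+1=M/\sigma_i^2$.

**COROLLARY 2.** *Fix $n\ge3$ and $\kappa<\kappa_n$. For all sufficiently large $M$, every policy started at $n$ has a positive-probability history, ending in one of the states $1,\dots,n$, after which its percentile cost exceeds $\kappa$ times the optimum. This optimum is positive.*

*Proof of Corollary 2.* The variables $\xi_i=\sqrt M(2\tilde B_i-1)/\sigma_i$ are independent and converge in distribution to standard normals. For any convergent sequence of unit vectors $x_M$, the $(1-\epsilon)$-percentile of $x_M^\top\xi$ therefore tends to $z$. By compactness, this convergence is uniform over unit vectors.

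Given the parameters, the expected cost of a policy is $\alpha M^{-1/2}\sum_i\rho(i,\text{replace})\sigma_i\xi_i$. Its percentile is thus $(1+o(1))\alpha M^{-1/2}C(\rho)$, uniformly over policies and over the states $1,\dots,n$. Apply Theorem 1. □

Additional data shrink the absolute loss in this example, but they do not remove the ratio.

## 4. Consistent decision making by abandoning plans

Throughout this section the model is nonnegative. We treat discounting as termination with probability $1-\alpha$ after each action, so that occupancies are expected counts. Let $P_s$ be the transition matrix of $\pi_s$, including this termination.

We may assume $v>0$. Indeed, if $v(y)=0$, monotonicity shows that every positive-probability continuation of $\pi_y$ has zero percentile cost. On first reaching such a state, we follow $\pi_y$ forever. By subadditivity this adds no cost, so we may treat these states as termination. The only property of the plans used below is $C(\rho(\pi_s,s))\le v(s)$, and this truncation preserves it.

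### 4.1. From stopping rules to policies

A *stopping rule* for plan $s$ is a vector $\theta_s\in[0,1]^n$. We run $\pi_s$. At each visit to a state $y$, including the initial visit, we continue with probability $\theta_s(y)$ and otherwise stop before acting.

Let $f_{sy}$ be the occupancy accumulated before stopping when this process starts at $y$. Let $m(s,y)$ be the probability that it stops at $y$ when it starts at $s$. The rules are *κ-admissible* if
$$\theta_s(s)=1\quad\text{and}\quad C(f_{sy})\le\kappa v(y)\qquad\text{for all }s,y.$$

**LEMMA 3.** *Suppose that the rules are κ-admissible and that a vector $\varphi$ satisfies*
$$0\le\varphi\le Lv,\qquad \varphi(s)\ge v(s)+\sum_ym(s,y)\varphi(y)\quad\text{for all }s.\tag{2}$$
*Then every state $s$ has a $(\kappa+L)$-consistent policy with initial percentile cost at most $Lv(s)$. The policy needs to remember only one state.*

*Proof of Lemma 3.* For each $s$, let $W_s$ solve the optimal stopping equation
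$$W_s(y)=(1-\theta_s(y))\varphi(y)+\theta_s(y)\min\{\varphi(y),(P_sW_s)(y)\}.\tag{3}$$
The right side is a monotone contraction, so $W_s$ exists and is unique. Clearly $W_s\le\varphi$.

Also $W_s\le W_s^\circ$, where $W^\circ_s$ solves (3) with the minimum replaced by its second argument. Since $\theta_s(s)=1$, we have $(P_sW_s^\circ)(s)=W_s^\circ(s)=\sum_ym(s,y)\varphi(y)$. Hence (2) gives
$$v(s)+(P_sW_s)(s)\le\varphi(s).\tag{4}$$

The policy remembers a current plan, initially that of the initial state. Suppose that it arrives at $y$ with plan $s$.

- If $\varphi(y)<(P_sW_s)(y)$, it abandons the plan.
- Otherwise, it abandons the plan with probability $1-\theta_s(y)$.

On abandoning, it adopts plan $y$. It then takes one action according to whichever plan it holds. By (3), $W_s(y)$ is the expected value of $\varphi$ at the next abandonment, counted as zero if there is none.

Let $x(s)$ be the percentile cost of this policy from the moment it adopts plan $s$. Let $m'(s,y)$ be the probability that this plan is abandoned at $y$. The occupancy before abandonment is at most $\rho(\pi_s,s)$, so subadditivity gives $x\le v+m'x$. Inequality (4) says that $\varphi\ge v+m'\varphi$. The rows of $m'$ sum to at most $\alpha$, and therefore $x\le\varphi$.

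Now consider an arrival at $y$ with plan $s$. The occupancy before abandonment is at most $f_{sy}$. The remaining occupancy costs at most $W_s(y)$, because $x\le\varphi$. The continuation thus costs at most
$$\kappa v(y)+\varphi(y)\le(\kappa+L)v(y).$$
Given a noninitial history of states and actions that ends in $y$, the continuation is a mixture of these continuations over the possible plans $s$. Convexity of $C$ completes the proof. □

### 4.2. Acyclic models

In an acyclic model we define $\theta_s$ backward, starting from the states with no successors. Let $f^+_{sy}$ be the occupancy before stopping, from $y$, given that we do not stop at $y$. It depends only on the rule at later states. Set
$$\theta_s(y)=\min\{1,\ \kappa v(y)/C(f^+_{sy})\},\tag{5}$$
with value 1 if the denominator vanishes. We have $f_{sy}=\theta_s(y)f^+_{sy}$ and $f^+_{ss}\le\rho(\pi_s,s)$. The rules are therefore κ-admissible whenever $\kappa\ge1$.

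The next estimate is the source of the constant $1/4$.

**LEMMA 4.** *Under the rules (5), every state $s$ satisfies*
$$\sum_y\big(m(s,y)v(y)\big)^2\le\frac{v(s)^2}{16\kappa^2}.$$

*Proof of Lemma 4.* Fix $s$, write $\theta=\theta_s$, and put $F_y=m(s,y)f_{sy}$. If $m(s,y)>0$, then $\theta(y)<1$ and so $C(f_{sy})=\kappa v(y)$. Thus $C(F_y)=\kappa\,m(s,y)v(y)$ for every $y$.

Fix a state-action pair $\omega$. Let $\gamma$ range over the initial segments of trajectories from $s$ that end with $\omega$. Let $p(\gamma)$ be the probability of $\gamma$ under $\pi_s$ without the stopping rule, so that $\sum_\gamma p(\gamma)=\rho(\pi_s,s)(\omega)$.

Now $m(s,y)$ is $1-\theta(y)$ times the probability of reaching $y$ before stopping. Since no state is visited twice,
$$F_y(\omega)=\sum_\gamma p(\gamma)\,\mathbb 1\{y\in\gamma\}\,(1-\theta(y))\prod_{x\in\gamma}\theta(x).$$
Appendix A shows that any numbers $\theta_1,\dots,\theta_k\in[0,1]$ satisfy
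$$\Big(\prod_i\theta_i\Big)^2\sum_i(1-\theta_i)^2\le\frac1{16}.\tag{6}$$
The triangle inequality then gives $(\sum_yF_y(\omega)^2)^{1/2}\le\frac14\rho(\pi_s,s)(\omega)$. By Lemma 1 and monotonicity, $\sum_yC(F_y)^2\le v(s)^2/16$. □

**THEOREM 2.** *The supremum of the price of time consistency over acyclic nonnegative models with $n$ states is*
$$\Big(\frac14+o(1)\Big)\sqrt{\frac n{\ln n}}.$$

*Proof of Theorem 2.* The lower bound is Theorem 1.

For the upper bound, let the *level* of a state be the largest number of decisions in a trajectory from it. Suppose there are $H$ levels, with $n_\ell$ states at level $\ell$. Use the rules (5) with $\kappa\ge1$. Then $m(s,y)>0$ only if $y$ has a lower level than $s$, so the equation $\varphi=v+m\varphi$ defines $\varphi$ recursively.

Put $L_s=\varphi(s)/v(s)$. By Lemma 4 and Cauchy–Schwarz,
$$L_s\le1+\frac1{4\kappa}\Big(\sum_yL_y^2\Big)^{1/2},$$
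where $y$ ranges over the levels below that of $s$. For any $\delta>0$, it follows that
$$L_s^2\le1+\frac1\delta+\frac{1+\delta}{16\kappa^2}\sum_yL_y^2.$$
The right side equals $1+1/\delta$ at level 1. From level $\ell$ to level $\ell+1$, it grows by a factor of at most $1+(1+\delta)n_\ell/(16\kappa^2)$. Hence $L=\max_sL_s$ satisfies
$$L^2\le\Big(1+\frac1\delta\Big)\prod_{\ell<H}\Big(1+\frac{(1+\delta)n_\ell}{16\kappa^2}\Big)\le\Big(1+\frac1\delta\Big)\exp\frac{(1+\delta)n}{16\kappa^2}.\tag{7}$$

Fix $\delta\in(0,1)$ and take
$$\kappa^2=\frac{1+\delta}{1-\delta}\cdot\frac n{16\ln n}.$$
Then $L^2\le(1+1/\delta)n^{1-\delta}$, so $L=o(\kappa)$. Lemma 3 bounds the price by $(1+o(1))\kappa$. Since $\delta$ is arbitrary, the theorem follows. □

The same estimates determine what the initial planner must give up to satisfy the later decision makers.

**COROLLARY 3.** *Fix $\beta\in(0,1)$ and let $\kappa=\frac14\sqrt{n/(\beta\ln n)}$. In the worst case over acyclic nonnegative models with $n$ states and initial states $s$, the smallest ratio $C(\rho(\pi,s))/v(s)$ among κ-consistent policies is $n^{\beta/2+o(1)}$.*

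*Proof of Corollary 3.* Lemma 2 gives the lower bound, with $g=1+\beta(\ln n)/n$. For the upper bound, apply (7) with $(1-\delta)\kappa$ in place of $\kappa$. This gives
$$L^2\le(1+1/\delta)\,n^{\beta(1+\delta)/(1-\delta)^2}.$$
For small $\delta$ and large $n$ we have $L\le\delta\kappa$, so the policy of Lemma 3 is κ-consistent. Let $\delta$ tend to zero. □

### 4.3. Dependence on the horizon

The price is already of order $n^{1/4}$ with two decisions and $n^{1/3}$ with three. It reaches its largest order at a logarithmic horizon.

**THEOREM 3.** *Let $2\le H\le\ln n$ and $K=(n/H)^{(H-1)/(2H)}$. The supremum of the price over nonnegative models with $n$ states and horizon $H$ lies between $K/6$ and $3K$.*

*Proof of Theorem 3.* For the upper bound, put $x=(n/H)^{1/H}$. Then $x\ge e^{1-1/e}>4/3$, $K^2=x^{H-1}$ and $n/K^2=Hx$. Apply (7) with $\kappa=K$ and $\delta=1$, allowing empty levels. The arithmetic-geometric mean inequality gives
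$$L^2\le2\Big(1+\frac{Hx}{8(H-1)}\Big)^{H-1}\le2(1+x/4)^{H-1}\le2K^2.$$
By Lemma 3, the price is at most $(1+\sqrt2)K$.

For the lower bound, put $\kappa=K/6$ and $k=\lfloor(n-1)/(H-1)\rfloor\ge n/(2H)$. Take $k$ states in each of the layers $1,\dots,H-1$ and one state in layer $H$. Any remaining states end the process at no cost. Let $u_\ell=(2\alpha\kappa/\sqrt k)^{\ell-1}$.

- In layer 1, *keep* has the known cost 1 and ends the process.
- In higher layers, *keep* costs nothing and moves to a uniformly chosen state one layer down.
- In layers $\ell<H$, *replace* ends the process at an independent centered Gaussian cost with standard deviation $2\kappa u_\ell/z$.

Keeping once, and then replacing if the process continues, shows that $v\le u_\ell$ in layer $\ell$. A κ-consistent policy therefore always replaces with probability at most $1/2$. Its mean cost from layer $H$ is then at least $(\alpha/2)^{H-1}$.

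Consistency at the initial state requires $(\alpha/2)^{H-1}\le\kappa u_H$, that is, $\kappa^H\ge(\sqrt k/4)^{H-1}$. This gives $\kappa\ge K/\sqrt{32}$, a contradiction. □

### 4.4. Models with cycles

With cycles, plans may be abandoned in favor of one another repeatedly, and the recursion behind (7) is no longer available. We use a different stopping rule. It leaves each plan a controlled probability of not being abandoned at a state of comparable or larger value.

**THEOREM 4.** *In every nonnegative model with $n\ge2$ states, and for every discount factor, each state $s$ has a $24\sqrt{n/\ln n}$-consistent policy with initial percentile cost at most $8n^{1/4}v(s)$.*

The proof is in Appendix B. As in the acyclic case, the policy is obtained from the $n$ cone programs by solving linear systems and the $n$ optimal stopping problems (3).

## 5. Conclusion

The cone program of Delage and Mannor is exact for one initial distribution. For nonnegative Gaussian models, the best extension of that guarantee to all later decisions loses a factor of order $\sqrt{n/\ln n}$ in the worst case. The obstruction already appears in a replacement problem with two actions and independent costs. Policies that remember one state attain the optimal order, and in acyclic models they attain the optimal constant.

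Two questions remain open. We have not determined the leading constant for models with cycles. For stationary policies, our bounds place the best uniform factor between $\frac14\sqrt{n/\ln n}$ and $\sqrt n$, so we do not know whether memory is needed for the logarithmic saving.

## Appendix A: Proof of Inequality (6)

Let $p$ be the largest of the numbers $1-\theta_i$, and let $t$ be the sum of the others. Then $\sum_i(1-\theta_i)^2\le p(p+t)$ and $\prod_i\theta_i\le(1-p)e^{-t}$. The left side of (6) is therefore at most
$$p(1-p)^2(p+t)e^{-2t}.$$

If $p\ge1/2$, this expression is largest at $t=0$, where it equals $p^2(1-p)^2\le1/16$.

If $p<1/2$, it is largest at $t=1/2-p$, where it equals $\frac12p(1-p)^2e^{2p-1}$. The logarithmic derivative of this function is
$$\frac{(1-2p)(1+p)}{p(1-p)},$$
which is positive on $(0,1/2)$. The value of the function at $p=1/2$ is $1/16$. □

## Appendix B: Proof of Theorem 4

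Let $\kappa\ge2$. We construct κ-admissible rules and a solution of (2) with $L=8\exp(64n/\kappa^2)$.

For $j\in\mathbb Z$, define
$$B_j=\{y:2^j\le v(y)<2^{j+1}\},\qquad U_j=\bigcup_{i\ge j}B_i,$$
$$t_j=\frac{2\sqrt{|B_j|}}\kappa,\qquad d_j=2\sum_{i\ge j}2^{j-i}t_i^2.$$
Then $\sum_jd_j\le D:=16n/\kappa^2$. For a set $B$, write $m(s,B)=\sum_{y\in B}m(s,y)$.

**STEP 1. The stopping rules.** For $y\in B_i$, run $\pi_s$ from $y$ until just before its next visit to $B_i$. Let $c_s(y)$ be the percentile cost of the occupancy of this excursion. Set
$$\theta_s(y)=\begin{cases}1&\text{if }C(\rho(\pi_s,y))\le\kappa2^i,\\[2pt] \dfrac{\kappa2^i}{\kappa2^i+c_s(y)}&\text{otherwise.}\end{cases}$$
Since $\kappa\ge2$, we have $\theta_s(s)=1$.

Let $X=\max_{y\in B_i}C(f_{sy})$, and let $y$ attain the maximum. If $y$ falls in the first case, then $X\le\kappa2^i$ by monotonicity. Otherwise, splitting at the next visit to $B_i$ gives
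$$X\le\theta_s(y)\big(c_s(y)+\alpha X\big)=(1-\theta_s(y))\kappa2^i+\alpha\theta_s(y)X.$$
Again $X\le\kappa2^i$. The rules are thus κ-admissible.

**STEP 2. Where a plan stops.** Fix $s\in B_j$. By the Markov property at the stopping time,
$$\sum_ym(s,y)\rho(\pi_s,y)\le\rho(\pi_s,s).$$
Stopping at $y\in B_i$ requires $C(\rho(\pi_s,y))>\kappa2^i$. Lemma 1 therefore gives
$$\sum_i\sum_{y\in B_i}\big(2^im(s,y)\big)^2\le\frac{v(s)^2}{\kappa^2}\le\Big(\frac{2^{j+1}}\kappa\Big)^2.$$
Apply Cauchy–Schwarz within each class. We obtain numbers $w_i\ge0$, depending on $s$, such that
$$2^im(s,B_i)\le2^jt_iw_i,\qquad\sum_iw_i^2\le1.\tag{8}$$

**STEP 3. The chance of not stopping in $U_j$.** Let $N(y)$ be the expected number of visits to $y$ under $\pi_s$ from $s$, without stopping. The excursions from $B_i$ occupy disjoint parts of the trajectory. By Lemma 1, $\sum_{y\in B_i}(N(y)c_s(y))^2\le v(s)^2$, and hence
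$$\sum_{y\in B_i}\frac{N(y)c_s(y)}{\kappa2^i}\le2^{j-i}t_i.$$

Toss the stopping coins along the entire unstopped trajectory. For $y\in B_i$, we have $\theta_s(y)\ge\exp(-c_s(y)/(\kappa2^i))$. By Jensen's inequality, no coin tossed in $U_j$ calls for a stop with probability at least $\exp(-\sum_{i\ge j}2^{j-i}t_i)$. By Cauchy–Schwarz, the sum in this exponent is at most $\sqrt{d_j}$. Thus
$$1-m(s,U_j)\ge e^{-\sqrt{d_j}}.\tag{9}$$

**STEP 4. A candidate solution.** Since $d_i=0$ for large $i$, we can define by downward recursion
$$\lambda_j=e^{\sqrt{d_j}}\Big(2+\Big(\sum_{i>j}d_i\lambda_i^2\Big)^{1/2}\Big).$$
Put $R_j=4+\sum_{i>j}d_i\lambda_i^2$. Then $\lambda_j^2\le2e^{2\sqrt{d_j}}R_j$, and so
$$R_{j-1}\le R_j\big(1+2d_je^{2\sqrt{d_j}}\big)\le R_je^{6d_j}.$$
To see the last inequality, note that $\ln(1+2de^{2\sqrt d})$ is at most $2ed$ when $d\le1/4$, and at most $2d+2\sqrt d\le6d$ when $d\ge1/4$.

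It follows that $\lambda_j\le\sqrt8\,e^{3D+\sqrt D}\le4e^{4D}$ for every $j$, using $\sqrt D\le D+1/4$. Define
$$\varphi(y)=\sum_{i\in\mathbb Z}2^i\lambda_i\,\mathbb 1\{y\in U_i\}.$$
Summing the geometric series gives $0\le\varphi\le8e^{4D}v$.

**STEP 5. Verification of (2).** For $s\in B_j$,
$$\varphi(s)-\sum_ym(s,y)\varphi(y)=\sum_{i\le j}2^i\lambda_i\big(1-m(s,U_i)\big)-\sum_{i>j}2^i\lambda_i\,m(s,U_i).$$
All terms of the first sum are nonnegative. By (9), its term $i=j$ is at least $2^j\lambda_je^{-\sqrt{d_j}}$.

By (8) and Cauchy–Schwarz, the second sum is at most
$$2^j\sum_{i>j}\sum_{l\ge i}2^{i-l}\lambda_it_lw_l\le2^j\Big(\sum_{i>j}\frac{d_i\lambda_i^2}2\Big)^{1/2}\Big(2\sum_lw_l^2\Big)^{1/2}\le2^j\Big(\sum_{i>j}d_i\lambda_i^2\Big)^{1/2}.$$
By the definition of $\lambda_j$, the difference is at least $2^{j+1}>v(s)$. Hence (2) holds with $L=8e^{4D}=8\exp(64n/\kappa^2)$.

**STEP 6. Choice of κ.** Take $\kappa=16\sqrt{n/\ln n}$, so that $L=8n^{1/4}$. Since $\ln n\le\sqrt n$, we have $L\le8\sqrt{n/\ln n}$. Lemma 3 now proves the theorem. □
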